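# How Far Can Quantile-Mapped AI Priors Be Improved? Odds-Ratio Bounds on the Gain from Targeted Rectification

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI-informed prior can be rectified generically, by quantile mapping, or by a rule tailored to one estimand. We bound the gain from tailoring. Our setting has a continuous univariate outcome, a continuous prediction with known law, scores that depend on the outcome alone, and regular rectifiers fitted to prediction–label pairs. The gain is governed by $\Lambda$, the largest odds ratio with which the prediction misorders the outcome. A monotone likelihood ratio gives $\Lambda=1$. For monotone scores, no such rectifier reduces the asymptotic variance of quantile mapping by a factor larger than $1+\sqrt\Lambda$. For general scores, the factor is at most $1+2\sqrt\Lambda$ when the copula is exchangeable, and at most an absolute constant times $\sqrt\Lambda$ for any copula. The first two bounds are sharp. Conversely, every law with $\Lambda>1$ can be reweighted so that the gain approaches $1+\sqrt\Lambda$. The loss from quantile mapping is therefore bounded over all reweightings and all scores exactly when $\Lambda$ is finite.

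## 1 Introduction

Predictions from a machine learning system can supply the base measure of a Dirichlet process prior, but their errors then pass into the posterior. Choi and O'Hagan (2026) reduce these errors by using labeled data to *rectify* the base measure. They show that the remaining shift in the posterior's center is, to first order, a linear function of the error in the expected score.

They describe two kinds of rectifier. A targeted rectifier is fitted for one score. A generic rectifier is fitted once and reused, and their default is quantile mapping. Quantile mapping performs well in their experiments, but their rate guarantee concerns moment matching, and they leave the choice of rectifier open.

There are reasons to expect large gains from a better choice. Quantile mapping ignores the score. It even ignores which label belongs to which prediction, since it uses only the two sorted samples. Its asymptotic variance can indeed exceed the optimal variance by an arbitrary factor, even when predictions are uniformly accurate and the outcome is stochastically increasing in the prediction.

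In this article we identify the quantity that limits the gain. Coarsen the joint law of prediction and outcome to a $2\times2$ table, using two ordered intervals on each axis. Let $\Lambda$ be the largest odds ratio *in the wrong direction* among these tables. Odds ratios in the right direction are unrestricted, so $\Lambda=1$ permits both useless and perfect predictors. We prove a lower bound on the variance of every regular rectifier in terms of $\Lambda$ and the variance of quantile mapping. The bound holds however small that variance is.

The results are organized as follows. Section 2 states the setting: continuous univariate variables, a known prediction law, outcome scores, and rectifiers that see prediction–label pairs. Section 3 gives the bounds. The largest possible gain is $1+\sqrt\Lambda$ for monotone scores, $1+2\sqrt\Lambda$ for general scores under an exchangeable copula, and of order $\sqrt\Lambda$ without either restriction. Section 4 applies the bounds to common estimands. Section 6 constructs extremal laws, and shows that exchangeability cannot be dropped from the second bound.

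## 2 Preliminaries: Rectified AI Priors

Let $(\hat Y,Y)\sim P_0$ be a real prediction and outcome, with continuous distribution functions $G$ and $F$. The AI base measure has outcome law $G$. We take $G$ to be known, which idealizes a large unlabeled sample. A *rectifier* is any possibly randomized rule that maps $G$ and $m$ independent labeled pairs to a law $\hat P_m$. It may depend on the score of interest.

Suppose the target $\theta_0$ solves $P_0g_{\theta_0}=0$. Let $\theta^\gamma_{0,m}$ be the oracle target when the rectified prior has relative strength $\gamma$. Under their regularity conditions, with a score error of order $m^{-1/2}$, Choi and O'Hagan (2026, Theorem 3.2) prove

$$
\theta^\gamma_{0,m}-\theta_0=\frac{\gamma}{1+\gamma}J_0^{-1}(P_0-\hat P_m)g_{\theta_0}+o_p(m^{-1/2}),\qquad J_0=P_0\dot g_{\theta_0}. \tag{2.1}
$$

We therefore compare rectifiers through $(\hat P_m-P_0)\varphi$, for a real score $\varphi(y)$. Call $\varphi$ *admissible* if it is a difference of two nondecreasing functions, each with a finite moment of some order greater than two under $F$.

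Quantile mapping outputs the law of $\hat F^{-1}(\hat G(\hat Y))$ for a fresh $\hat Y\sim G$. Here $\hat F$ and $\hat G$ are the empirical distribution functions, and $\hat F^{-1}(0)$ is the smallest label. The population map is $T=F^{-1}\circ G$. Define

$$
v_{\rm QM}(\varphi)=\mathbb E\{\varphi(Y)-\varphi(T(\hat Y))\}^2,\qquad v_*(\varphi)=\mathbb E\operatorname{Var}\{\varphi(Y)\mid\hat Y\}.
$$

For bounded $\psi(\hat Y,Y)$ with $\mathbb E[\psi\mid\hat Y]=0$, put $dP_{m,\psi}=(1+m^{-1/2}\psi)\,dP_0$. These alternatives leave $G$ unchanged. A rectifier is *regular* for $\varphi$ if, under sampling from $P_{m,\psi}$, the error $\sqrt m(\hat P_m-P_{m,\psi})\varphi$ has a limit law that does not depend on $\psi$. This standard requirement excludes rules that merely guess $P_0$.

**Proposition 2.1.** *Let $\varphi$ be admissible. Quantile mapping is regular for $\varphi$, with limit $\mathcal N(0,v_{\rm QM}(\varphi))$. The limit law of every regular rectifier has second moment at least $v_*(\varphi)$.*

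This proposition uses standard asymptotic arguments. It reduces our question to a comparison of $v_{\rm QM}$ with $v_*$.

To show that a gain is attainable, we use *post-stratification*. Fix a finite partition of the prediction axis, and replace each prediction by a random calibration label from its cell. By the delta method, this rectifier has influence function $\varphi(Y)-\mathbb E[\varphi(Y)\mid\text{cell}]$. It is regular, with variance

$$
v_{\rm cell}(\varphi)=\mathbb E\operatorname{Var}\{\varphi(Y)\mid\text{cell}\}\ge v_*(\varphi).
$$

## 3 The Price of Generic Rectification

Write $A<A'$ if every point of $A$ lies below every point of $A'$. The *reversal ratio* $\Lambda=\Lambda(P_0)$ is the smallest number at least $1$ such that

$$
P_0(A\times B')\,P_0(A'\times B)\le\Lambda\,P_0(A\times B)\,P_0(A'\times B') \tag{3.1}
$$

for all intervals $A<A'$ and $B<B'$. It is infinite if no such number exists. The case $\Lambda=1$ is total positivity of order two (Karlin, 1968). It holds when the conditional laws of $Y$ given $\hat Y$ have a nondecreasing likelihood ratio.

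A *reweighting* of $P_0$ is a probability law $dQ=a(\hat y)b(y)\,dP_0$, where $a$ and $b$ are nonnegative step functions. It describes a population selected on predictions and on outcomes. Summing (3.1) over intervals on which $a$ and $b$ are constant gives $\Lambda(Q)\le\Lambda(P_0)$. Under $Q$, all quantities, including $G$, refer to the reweighted population.

Finally, the copula is *exchangeable* if $(U,V)=(G(\hat Y),F(Y))$ has the same law as $(V,U)$.

### 3.1 Theory

We begin with monotone scores. The two inequality theorems are proved in Appendix A.

**Theorem 3.1.** *Suppose $\Lambda<\infty$. For every monotone $\varphi\in L^2(F)$,*

$$
v_*(\varphi)\ge\frac{v_{\rm QM}(\varphi)}{1+\sqrt\Lambda}.
$$

The proof uses the fact that sorting minimizes squared distance. That fact gives no control over an oscillating score. The next bounds nevertheless do not depend on the number of oscillations.

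**Theorem 3.2.** *Suppose $\Lambda<\infty$, and let $\varphi\in L^2(F)$ be arbitrary.*

*(a) If the copula is exchangeable, then*
$$
v_*(\varphi)\ge\frac{v_{\rm QM}(\varphi)}{1+2\sqrt\Lambda}.
$$

*(b) For any copula,*
$$
v_*(\varphi)\ge\frac{v_{\rm QM}(\varphi)}{C\sqrt\Lambda},
$$
*where $C$ is an absolute constant.*

The proof gives $C=26000$, which we have not optimized. Part (b) identifies the order in $\Lambda$, uniformly over laws and scores. The next theorem, proved in Section 6, shows that this order and the other two constants cannot be improved.

**Theorem 3.3.** *In each of the following cases, there are a bounded step function $\varphi$ and a post-stratification rectifier with $v_{\rm QM}(\varphi)>c\,v_{\rm cell}(\varphi)$.*

*(a) Given any $P_0$ with $1<\Lambda(P_0)\le\infty$ and any $0<c<1+\sqrt{\Lambda(P_0)}$, this occurs under some reweighting of $P_0$, with $\varphi$ the indicator of a half-line.*

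*(b) Given $1\le\Lambda<\infty$, $0<c<1+2\sqrt\Lambda$ and $\delta>0$, it occurs under an exchangeable law with uniform marginals on $[0,1]$ and reversal ratio $\Lambda$. The law can be chosen so that $|Y-\hat Y|\le\delta$ and $Y$ is stochastically increasing in $\hat Y$.*

*(c) For $c=3.11$, it occurs under a law with $\Lambda=1$.*

For $\Lambda=1$, independence gives equality in Theorem 3.1. For each law with $\Lambda>1$, Theorems 3.1 and 3.3(a) give the exact identity

$$
\sup_{Q\text{ a reweighting of }P_0}\ \sup_{\varphi\text{ monotone}}\ \frac{v_{\rm QM}(\varphi)}{v_*(\varphi)}=1+\sqrt{\Lambda(P_0)},
$$

where ratios $0/0$ are omitted. Over all square-integrable scores, the same supremum lies between $1+\sqrt\Lambda$ and $C\sqrt\Lambda$.

Proposition 2.1 and (2.1) translate these bounds into centering errors.

**Corollary 3.4.** *Suppose $\Lambda<\infty$, and fix a contrast $u$ such that $\varphi=u^\top J_0^{-1}g_{\theta_0}$ is an admissible function of $y$. Suppose (2.1) holds both for quantile mapping and for a competing rectifier that is regular for $\varphi$. Let $R$ be any applicable denominator in Theorems 3.1 and 3.2. For every $\gamma>0$, the competitor's limit law for $\sqrt m\,u^\top(\theta^\gamma_{0,m}-\theta_0)$ has second moment at least $1/R$ times the limiting variance under quantile mapping.*

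Choi and O'Hagan note that a negligible first-order shift calls for a score error of smaller order than the sampling error. For admissible scores and finite $\Lambda$, if any regular rectifier achieves $o_p(m^{-1/2})$, then so does quantile mapping.

## 4 Consequences for Common Scores

Many models of prediction error have $\Lambda=1$. One is $Y=k(r(\hat Y)+\epsilon)$, with $k,r$ increasing and $\epsilon$ independent log-concave noise. Another is a natural exponential family whose parameter increases with $\hat Y$. If the joint density is within a factor $e^{\pm\delta}$ of such a model, then $\Lambda\le e^{4\delta}$.

**Example 4.1 (Location parameters).** The scores for means, quantiles, expectiles and Huber location are monotone. When $\Lambda=1$, a regular targeted rectifier can at most halve the asymptotic variance of their score error. Under the perturbation above, the factor is at most $1+e^{2\delta}$.

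**Example 4.2 (Spread and shape).** Variances, interval probabilities and differences of quantiles have nonmonotone scores. With $\Lambda=1$ and an exchangeable copula, the factor is at most $3$. Theorem 3.2 covers all linear combinations of scores, so it also compares entire covariance matrices, with no dependence on their dimension.

**Example 4.3 (Regression).** For a score $W\varphi(Y)$ involving a covariate $W$, quantile mapping can remain biased at the population level. Consider any fixed rule that keeps the covariates and draws the rectified outcome from a law depending only on $\hat Y$. Let $h(\hat Y)$ be the resulting conditional mean of $\varphi$. By Cauchy–Schwarz, its worst discrepancy over all covariates jointly distributed with $(\hat Y,Y)$ is

$$
\sup_{\mathbb EW^2\le1}\big|\mathbb E[W\{\varphi(Y)-h(\hat Y)\}]\big|=\|\varphi(Y)-h(\hat Y)\|_2 .
$$

This is at least $\sqrt{v_*}$, and it equals $\sqrt{v_{\rm QM}}$ for the map $T$. Our inequalities thus also bound the gain in worst-case squared regression bias among these rules.

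**Practical guidelines.** For the estimands above, a large gain over quantile mapping requires either substantial misordering or information beyond the prediction. Small prediction error does not rule out a large gain, by Theorem 3.3(b).

Rare misordering can make $\Lambda$ infinite, but its effect is limited. Suppose the copula is $(1-\epsilon)C_0+\epsilon C_1$, where $C_0$ satisfies one of our bounds with denominator $R$ and $C_1$ is any copula. Since $v_{\rm QM}$ is linear in the copula and $v_*$ is concave,

$$
v_{\rm QM}(\varphi)\le R\,v_*(\varphi)+4\epsilon\operatorname{Var}\varphi(Y).
$$

## 5 Related Work

The AI prior is due to O'Hagan and Ročková (2025), and its rectification to Choi and O'Hagan (2026). Prediction-powered inference corrects estimators instead of laws (Angelopoulos et al., 2023). The benchmark $v_*$ is the classical missing-data efficiency bound (Robins et al., 1994). Lee and Kim (2026) show that prediction-powered inference attains the bound when the predictor is calibrated for the score, and van der Laan and van der Laan (2026) analyze linear and isotonic calibration. We bound the loss from one fixed rectifier over all outcome scores. Its linearization is a form of the classical quantile–quantile expansion (Doksum, 1974).

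The closest inequality comes from the perception–distortion tradeoff. Requiring a predictor to have the correct marginal law at most doubles the minimal squared error (Blau and Michaeli, 2018). Freirich et al. (2021, Theorem 2) identify the optimal such predictor by optimal transport. Their results imply $v_{\rm QM}\le2v_*$ when $\varphi$ and $\mathbb E[\varphi(Y)\mid\hat Y]$ are both nondecreasing. The case $\Lambda=1$ of Theorem 3.1 is therefore known. That argument does not cover misordered predictions or nonmonotone scores, where quantile mapping is no longer the optimal transport.

If odds ratios are bounded by $\Lambda$ in *both* directions, the inequalities of Birkhoff (1957) and Hopf (1963) bound the maximal correlation by $(\sqrt\Lambda-1)/(\sqrt\Lambda+1)$. This yields the factor $1+\sqrt\Lambda$, but it also excludes highly accurate predictors. Condition (3.1) is one-sided and places no upper bound on correlation.

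Our proof of Theorem 3.2(a) minimizes a quadratic form over a simplex. We take this device from Alon and Yuster (1995) and Siegmund-Schultze and von Weizsäcker (2007). The latter prove $\mathbb P(|X+X'|\le1)<2\,\mathbb P(|X-X'|\le1)$ for independent copies $X,X'$. In its non-strict form, this corresponds to our Lemma A.1 for the kernel $\mathbf 1\{|x-y|\le1\}$.

Inequality (A.5) below says that the sorted matching is spectrally dominated by the given coupling. Related cut comparisons are studied under the name *thin matchings* (Anari et al., 2023; Haqi and Oveis Gharan, 2026). Those works treat general fractional matchings. We use the order structure to obtain a bound independent of the matrix size.

## 6 Extremal Examples

This section proves Theorem 3.3.

### 6.1 Exposing a reversal

Choose $r$ with $\max(1,c-1)<r<\sqrt{\Lambda(P_0)}$. There are intervals $A<A'$ and $B<B'$ whose table of masses satisfies $p_{12}p_{21}>r^2p_{11}p_{22}$. Give weight zero to everything outside these intervals.

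Rescale the rows and columns so that both off-diagonal entries equal one. One free parameter remains, which multiplies one diagonal entry and divides the other. The product of the diagonal entries is below $r^{-2}$, so we can make the table proportional to

$$
\begin{pmatrix}x&1\\1&y\end{pmatrix},\qquad 0\le x,y\le1/r.
$$

Its row and column sums agree. Hence, almost surely under the reweighted law, $T(\hat Y)\in B$ exactly when $\hat Y\in A$. Let $\varphi$ indicate a half-line containing $B'$ and disjoint from $B$, and use cells separating $A$ from $A'$. Then

$$
v_{\rm QM}=\frac2{2+x+y},\qquad v_{\rm cell}=\frac{x/(1+x)+y/(1+y)}{2+x+y}\le\frac{v_{\rm QM}}{1+r}.
$$

This proves (a).

### 6.2 Accurate predictions with local reversals

Let $\lambda=\sqrt\Lambda$ and $N\ge4$. Take the symmetric tridiagonal $N\times N$ matrix with off-diagonal entries $\lambda$ and diagonal $(1+\lambda,1,\dots,1,1+\lambda)$. Divide it by $N(1+2\lambda)$, and spread each entry uniformly over the corresponding grid square in $[0,1]^2$.

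The marginals are uniform, and $|Y-\hat Y|\le2/N$. The only oppositely ordered pairs of positive entries are $(i,i+1)$ and $(i+1,i)$, so the reversal ratio is $\lambda^2$. The rows are stochastically increasing because $\lambda/(1+2\lambda)\le1/2$.

Let $\varphi=(-1)^j$ on the $j$th grid interval, and use these intervals as cells. As $N\to\infty$,

$$
v_{\rm QM}\to\frac{8\lambda}{1+2\lambda},\qquad v_{\rm cell}\to\frac{8\lambda}{(1+2\lambda)^2}.
$$

The ratio tends to $1+2\lambda$, which proves (b).

### 6.3 Exchangeability matters

Consider the matrix

$$
\begin{pmatrix}M&0&0&0\\1&2&0&0\\2&4&2&0\\0&2&1&M\end{pmatrix}.
$$

Partition $[0,2M+14]$ by its row sums $(M,3,8,M+3)$ on the prediction axis and by its column sums $(M+3,8,3,M)$ on the outcome axis. Spread each entry uniformly over its rectangle and normalize. Both marginals are uniform, so $T$ is the identity. All $2\times2$ minors are nonnegative, so $\Lambda=1$.

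Let $\varphi$ equal $4,6,0,4,-1$ on consecutive intervals of lengths $M,3,8,3,M$, and use the four rows as cells. Summing row by row, as $M\to\infty$,

$$
(2M+14)\,v_{\rm QM}\to12+76+64+102=254,
$$
$$
(2M+14)\,v_{\rm cell}\to12+\tfrac{32}3+32+27=\tfrac{245}3 .
$$

The ratio tends to $762/245>3.11$, which proves (c). ∎

## 7 Conclusion

For continuous univariate outcomes and outcome scores, one one-sided odds ratio determines how much a regular rectifier can gain over quantile mapping in the worst reweighted population. It determines the gain exactly for monotone scores when $\Lambda>1$, and up to an absolute constant for general scores.

**Limitations and future work.** The variance bounds concern the first-order error of the rectified base measure, not the coverage of credible intervals. We assume a known prediction law and no ties. Rectifiers that use additional informative covariates can beat $v_*$. For a particular law and score, the bound in terms of $\Lambda$ may be conservative. Finally, we have not determined the best constant without exchangeability. For $\Lambda=1$, we show only that it lies between $3.11$ and $26000$.

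## Appendix A. Proofs

Throughout, $U=G(\hat Y)$, $V=F(Y)$, $g=\varphi\circ F^{-1}$ and $\lambda=\sqrt\Lambda$. The variables $U$ and $V$ are uniform. Almost surely, $\varphi(Y)=g(V)$ and $\varphi(T(\hat Y))=g(U)$.

### A.1 Proof of Proposition 2.1

Let $G_m$ and $F_m$ be the empirical distribution functions of the $U_i$ and the $V_i$. Under quantile mapping, $\hat P_m\varphi=\int g\,dH_m$. Here $H_m(v)=U_{(k+1)}$ if $F_m(v)=k/m$ with $1\le k<m$, and $H_m(v)=F_m(v)$ otherwise. Put

$$
\Delta_m(v)=H_m(v)-F_m(v)+G_m(v)-v .
$$

Then

$$
(\hat P_m-P_0)\varphi=\frac1m\sum_{i=1}^m\{g(V_i)-g(U_i)\}+\int g\,d\Delta_m .
$$

Write $w(v)=v(1-v)$. We use three standard facts about uniform samples (Shorack and Wellner, 1986):

1. The process $\sqrt m(G_m-\mathrm{id})$ is asymptotically equicontinuous.
2. For each $0<a<1/2$, $\sup|G_m-\mathrm{id}|/w^a=O_p(m^{-1/2})$.
3. The ratios $mU_{(k)}/k$ and $m(1-U_{(k)})/(m+1-k)$, and their reciprocals, are $O_p(1)$ uniformly in $k$. The same holds for the $V_{(k)}$.

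Since $|G_m\circ H_m-F_m|\le1/m$, we have $\sup|H_m-\mathrm{id}|=o_p(1)$ and

$$
\Delta_m=(G_m-\mathrm{id})-(G_m-\mathrm{id})\circ H_m+O(1/m).
$$

Fact 1 gives $\sup|\Delta_m|=o_p(m^{-1/2})$.

On $[V_{(1)},V_{(m)})$, Fact 3 gives $w(H_m(v))+1/m\le O_p(1)\,w(v)$ uniformly. Outside this interval, $\Delta_m=G_m-\mathrm{id}$. Fact 2 therefore gives $\sup|\Delta_m|/w^a=O_p(m^{-1/2})$ for every $a<1/2$. Interpolating with the unweighted bound improves this to $o_p(m^{-1/2})$ for every $a<1/2$.

A nondecreasing component $g_1$ of $g$ with a finite moment of order $p>2$ satisfies $|g_1|\le\text{const}\cdot w^{-1/p}$. Hence $\int w^a\,dg_1<\infty$ for $1/p<a<1/2$. Integration by parts now gives $\int g\,d\Delta_m=o_p(m^{-1/2})$, and the normal limit follows.

For the alternatives $P_{m,\psi}$,

$$
\mathbb E[\{g(V)-g(U)\}\psi]=\mathbb E[\varphi(Y)\psi]=\sqrt m(P_{m,\psi}-P_0)\varphi .
$$

Le Cam's third lemma thus gives regularity. The functions $\psi$ form a linear tangent space, and the efficient influence function is $\varphi(Y)-\mathbb E[\varphi(Y)\mid\hat Y]$. By the convolution theorem (van der Vaart, 1998, Theorem 25.20), every regular limit is a convolution of $\mathcal N(0,v_*)$ with another law. Its second moment is at least $v_*$. ∎

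### A.2 Reduction to matrices

Let $Kg(u)=\mathbb E[g(V)\mid U=u]$. This defines a contraction on $L^2(0,1)$, and

$$
v_*=\|g\|^2-\|Kg\|^2,\qquad v_{\rm QM}=2\langle g,g-Kg\rangle=v_*+\|g-Kg\|^2. \tag{A.1}
$$

Let $\Pi_N$ average over $N$ equal intervals, with $N$ a power of two. Replace $g$ by $\Pi_Ng$ and $K$ by $\Pi_NK\Pi_N$. Since $\Pi_N$ converges strongly to the identity, both quantities in (A.1) converge to their original values. Monotonicity of $g$ and exchangeability are preserved.

It therefore suffices to treat indices $(I,J)$ whose law is an $N\times N$ matrix $\pi$, in which row $i$ and column $i$ have the same mass $\mu_i>0$, and

$$
\pi_{ij'}\,\pi_{i'j}\le\lambda^2\,\pi_{ij}\,\pi_{i'j'}\qquad(i\le i',\ j\le j'). \tag{A.2}
$$

Strictly ordered indices are covered by (3.1), and ties by $\lambda\ge1$. Inequality (A.2) can be summed over ordered sets of rows and columns, with any nonnegative weights. Below, norms are in $L^2(\mu)$, and $\pi(A,B)$ is the mass of $A\times B$.

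### A.3 Proof of Theorem 3.1

Assume $g$ is nondecreasing, and set $f=Kg$. We construct a nondecreasing vector close to $f$. Put

$$
r_i^+(c)=\mathbb E[(g_J-c)_+\mid I=i],\qquad r_i^-(c)=\mathbb E[(c-g_J)_+\mid I=i].
$$

Since $g_j<c<g_{j'}$ implies $j<j'$, (A.2) gives

$$
r_k^+(c)\,r_i^-(c)\le\lambda^2\,r_k^-(c)\,r_i^+(c)\qquad(k\le i). \tag{A.3}
$$

The function $r_k^+-\lambda r_k^-$ is continuous and strictly decreasing, with a unique zero $e_k$. This zero is a conditional expectile (Newey and Powell, 1987). Let $q_i=\max_{k\le i}e_k$. Then $q$ is nondecreasing, and $r_i^+(q_i)\le\lambda r_i^-(q_i)$.

If $c<q_i$, some $k\le i$ has $r_k^+(c)>\lambda r_k^-(c)$. Then (A.3) gives $r_i^-(c)\le\lambda r_i^+(c)$. By continuity, this also holds at $c=q_i$. With $d=(\lambda-1)/(\lambda+1)$, the two inequalities at $q_i$ yield

$$
|f_i-q_i|=|r_i^+(q_i)-r_i^-(q_i)|\le d\;\mathbb E\big[|g_J-q_i|\;\big|\;I=i\big].
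$$

Let $\tau^2=\mathbb E(g_J-q_I)^2=v_*+\|f-q\|^2$. The last display gives $\|f-q\|\le d\tau$, so $\tau^2\le v_*/(1-d^2)$.

The indices $I$ and $J$ have the same law, and $g$ and $q$ are nondecreasing. The rearrangement inequality gives $\mathbb E[q_Ig_J]\le\mathbb E[q_Ig_I]$, that is, $\|g-q\|\le\tau$. Consequently,

$$
\|g-f\|^2\le(1+d)^2\tau^2\le\frac{1+d}{1-d}\,v_*=\lambda v_* .
$$

Now apply (A.1). ∎

### A.4 Proof of Theorem 3.2(a)

**Lemma A.1.** *Let $\pi$ be symmetric and satisfy (A.2). Color the indices with two colors. For every vector $w\ge0$,*

$$
\sum_{i,j\text{ of different colors}}\pi_{ij}w_iw_j\le2\lambda\sum_{i,j\text{ of the same color}}\pi_{ij}w_iw_j .
$$

*Proof.* Let $\mathcal Q(w)$ be the right side minus the left side. Suppose its minimum over the probability simplex is negative, and fix a minimizer $w$. Discard the indices with $w_i=0$, and write $W(x,S)=\sum_{j\in S}\pi_{xj}w_j$.

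The first-order condition is $\partial_x\mathcal Q(w)=2\mathcal Q(w)<0$. Thus every remaining index $x$ satisfies

$$
W(x,\text{other color})>2\lambda\,W(x,\text{own color}).
$$

Say that $x$ *points right* if $W(x,\{j>x\text{ of the other color}\})>\lambda W(x,\text{own color})$. Define pointing left in the same way. Every index points in at least one direction, and the smallest points right.

Let $x$ be the largest index that points right, and let $y$ be the first index of the other color after $x$. Then $y$ points left. Let $S$ consist of the indices below $y$ with the color of $x$. Let $S'$ consist of the indices above $x$ with the color of $y$. By the choice of $y$, we have $S<S'$. The two pointing conditions give

$$
W(x,S')>\lambda W(x,S),\qquad W(y,S)>\lambda W(y,S').
$$

Their product contradicts (A.2). ∎

Apply the lemma with $w=|g|$, coloring by the sign of $g$ and coloring zeros arbitrarily. Let $s_+$ and $s_-$ be the same-color and different-color sums. Then $s_-\le2\lambda s_+$ and $s_++s_-\le\|g\|^2$, so

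$$
\langle g,Kg\rangle=s_+-s_-\ge-\frac{2\lambda-1}{2\lambda+1}\|g\|^2 .
$$

This holds for every $g$, and $K$ is self-adjoint. Each eigenvalue $t\le1$ of $K$ therefore satisfies $1+t\ge2/(1+2\lambda)$. Hence $2(1-t)\le(1+2\lambda)(1-t^2)$. Expanding $g$ in eigenvectors and using (A.1) completes the proof. ∎

### A.5 Proof of Theorem 3.2(b)

The main step concerns integer levels. It shows that a large mismatch between the row level and the column level at the same index forces mismatches under $\pi$.

**Lemma A.2.** *Let $\pi$ be as in Section A.2, and let $a,b\in\{0,\dots,6\}^N$. Call the entry $(i,j)$ bad if $|a_i-b_j|\ge2$, and good otherwise. Let $\varepsilon$ be the total mass of bad entries, and let $Z=\{z:a_z=6,\ b_z=0\}$. Then*
$$
\mu(Z)\le516\,\lambda\varepsilon .
$$

*Proof.* Two operations preserve the hypotheses, $\varepsilon$ and $\mu(Z)$. *Reversal* reverses the order of the indices. *Transposition* replaces $(\pi,a,b)$ by $(\pi^\top,6-b,6-a)$.

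**Step 1: classification.** Discard each $z\in Z$ whose row or column has bad mass exceeding $\mu_z/(5\lambda)$. The discarded mass is at most $10\lambda\varepsilon$.

Each remaining row has good mass at least $4\mu_z/5$, and the entry $(z,z)$ is bad. So the row has good mass at least $2\mu_z/5$ at indices above $z$ (type R) or at indices below $z$ (type L). The same holds for the column. The remaining indices are covered by four sets $Z_{RR},Z_{RL},Z_{LR},Z_{LL}$, where the first letter refers to the row. By reversal, it suffices to bound the first two.

For a row of type R, let $e(z)$ be the smallest $e$ such that its good mass in $(z,e]$ is at least $\mu_z/5$. Its good mass at indices $\ge e(z)$ is then also at least $\mu_z/5$. Define $e'(z)$ in the same way for a column of type R.

**Step 2: a sweeping bound.** Let $D_z=\{(i,j):j\le z\le i\}$. Call an entry *low* if $a_i\le3$ and $b_j\le4$, and let $L_z$ be the mass of low entries in $D_z$. For $S\subseteq Z_{RR}\cup Z_{RL}$ and $z\in S$, put

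$$
S_z=\{x\in S:x\le z<e(x)\}.
$$

We claim that, for any $\kappa>0$,

$$
L_z\ge\kappa\,\mu(S_z)\ \text{ for all }z\in S\quad\Longrightarrow\quad\mu(S)\le\lambda\varepsilon/\kappa . \tag{A.4}
$$

Fix $z\in S$, and set

$$
A=\{i\ge z:a_i\le3\},\quad B=\{j\le z:b_j\le4\},\quad B'=\{j\in(z,e(z)]:b_j\ge5\}.
$$

Then $L_z=\pi(A,B)$, while $\pi(z,B')\ge\mu_z/5$ and $\pi(z,B)\le\mu_z/(5\lambda)$. By (A.2),

$$
\pi(z,B')\,\pi(A,B)\le\lambda^2\,\pi(z,B)\,\pi(A,B').
$$

Thus $L_z\le\lambda\pi(A,B')$. Every entry of $A\times B'$ is bad, so $L_z$ is at most $\lambda$ times the bad mass in the columns $(z,e(z)]$.

Take $z_1=\max S$ and remove $S_{z_1}$. Take the largest remaining index $z_2$, remove $S_{z_2}$, and continue until $S$ is exhausted. Since $z_{k+1}\notin S_{z_k}$, we have $e(z_{k+1})\le z_k$. The intervals $(z_k,e(z_k)]$ are therefore disjoint, and $\kappa\mu(S)\le\sum_kL_{z_k}\le\lambda\varepsilon$. This proves (A.4).

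**Step 3: the set $Z_{RR}$.** Let $S=\{z\in Z_{RR}:e(z)\le e'(z)\}$. If $x\in S_z$, column $x$ has good mass at least $\mu_x/5$ in rows $i\ge e'(x)>z$. These entries lie in $D_z$, and they are low because $b_x=0$. So (A.4) applies with $\kappa=1/5$. Transposition exchanges $e$ and $e'$, and so handles the rest of $Z_{RR}$. Hence $\mu(Z_{RR})\le10\lambda\varepsilon$.

**Step 4: the set $Z_{RL}$.** Put $\Phi_z=\pi(D_z)$. Because the two marginals agree,

$$
\mathbb P(I\le k<J)=\mathbb P(J\le k<I)\le\Phi_z\qquad\text{for }k\in\{z-1,z\}.
$$

Taking $k=z$ gives $\Phi_z\ge2\mu_z/5$ for $z\in Z_{RL}$. It also gives $\Phi_z\ge\mu(S_z)/5$ whenever $z\in S\subseteq Z_{RL}$.

Call an entry *high* if $a_i\ge2$ and $b_j\ge3$. A good entry is low if $b_j\le2$ and high if $b_j\ge3$. Each $z\in Z_{RL}$ therefore satisfies at least one of the following:

1. the low entries of $D_z$ have mass at least $\Phi_z/10$;
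2. the high entries of $D_z$ have mass at least $\Phi_z/10$;
3. the bad entries of $D_z$ have mass at least $4\Phi_z/5$.

By (A.4) with $\kappa=1/50$, the first class has mass at most $50\lambda\varepsilon$. Reversal followed by transposition preserves the type RL, carries $D_z$ to the corresponding set at the reflected index, and turns high entries into low entries. The second class thus obeys the same bound.

**Step 5: the third class.** Call this class $S$, and assume it is nonempty. One bad entry may belong to many sets $D_z$, so we must bound their overlaps.

Represent the indices by consecutive intervals of lengths $\mu_i$. For $z\in S$, enlarge its interval by $2\Phi_z$ on each side. The enlarged length is at most $6.5\,\Phi_z$. A minimal subfamily with the same union splits into two families of disjoint intervals, by taking alternate members. We may therefore choose $z_1<\dots<z_r$ in $S$ with disjoint enlarged intervals and

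$$
\mu(S)\le13\sum_k\Phi_k,\qquad\text{where }\Phi_k:=\Phi_{z_k}.
$$

Let $E_p=\{i:z_p<i<z_{p+1}\}$. Disjointness gives $\mu(E_p)\ge2(\Phi_p+\Phi_{p+1})$. The rows in $E_p$ have mass at most $\Phi_p$ in columns $\le z_p$. By the balance identity of Step 4, they have mass at most $\Phi_{p+1}$ in columns $\ge z_{p+1}$. Hence

$$
\pi(E_p,E_p)\ge\Phi_p+\Phi_{p+1}.
$$

For $k\le l$, let $t_{kl}=\pi(D_{z_k}\cap D_{z_l})=\mathbb P(I\ge z_l,\,J\le z_k)$. Fix $k<l$ with $t_{kl}>0$. For $k\le p\le l$, put $\alpha_p=t_{kp}$ and $\beta_p=t_{pl}$. These numbers are positive and at most $\Phi_p$. The sequence $\alpha$ is nonincreasing, and $\beta$ is nondecreasing.

For $k\le p<l$, apply (A.2) to the rows $E_p<\{i\ge z_l\}$ and the columns $\{j\le z_k\}<E_p$. This gives

$$
\pi(E_p,E_p)\,t_{kl}\le\lambda^2(\alpha_p-\alpha_{p+1})(\beta_{p+1}-\beta_p).
$$

Now $\pi(E_p,E_p)\ge2\sqrt{\alpha_p\beta_{p+1}}$, and $x-y\le2\sqrt x(\sqrt x-\sqrt y)$ for $x\ge y\ge0$. Therefore

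$$
t_{kl}\le2\lambda^2\big(\sqrt{\alpha_p}-\sqrt{\alpha_{p+1}}\big)\big(\sqrt{\beta_{p+1}}-\sqrt{\beta_p}\big).
$$

Take square roots, sum over $p$, and apply Cauchy–Schwarz. Both resulting sums telescope, so $(l-k)^2t_{kl}\le2\lambda^2\sqrt{\Phi_k\Phi_l}$. Thus

$$
\frac{t_{kl}}{\sqrt{\Phi_k\Phi_l}}\le\min\Big\{1,\frac{2\lambda^2}{(l-k)^2}\Big\}.
$$

The left side is an entry of the Gram matrix of the unit vectors $\mathbf 1_{D_{z_k}}/\sqrt{\Phi_k}$ in $L^2(\pi)$. Each row sum of this matrix, and hence its operator norm, is at most $1+4\sqrt2\lambda\le7\lambda$. Testing these vectors against the indicator of the bad set $\mathcal B$ gives

$$
\frac{16}{25}\sum_k\Phi_k\le\sum_k\frac{\pi(\mathcal B\cap D_{z_k})^2}{\Phi_k}\le7\lambda\varepsilon .
$$

Hence $\sum_k\Phi_k\le11\lambda\varepsilon$ and $\mu(S)\le143\lambda\varepsilon$.

Adding all the classes gives

$$
\mu(Z)\le\{10+2\cdot10+2(50+50+143)\}\,\lambda\varepsilon=516\,\lambda\varepsilon .\qquad∎
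$$

To finish, let $f,g\in\mathbb R^N$. For $s\in\mathbb R$ and $h>0$, define

$$
\ell(x)=\#\{k\in\{0,\dots,5\}:x>s+kh\}.
$$

Apply Lemma A.2 with $a_i=\ell(f_i)$ and $b_j=\ell(g_j)$, and integrate over $(s,h)$ with Lebesgue measure.

An index $z$ belongs to $Z$ exactly when $g_z\le s$ and $s+5h<f_z$. This region has area $(f_z-g_z)_+^2/10$. An entry $(i,j)$ is bad only if, for some $k\in\{0,\dots,4\}$,

$$
\min(f_i,g_j)\le s+kh\quad\text{and}\quad s+(k+1)h<\max(f_i,g_j).
$$

For each $k$, this region has area $(f_i-g_j)^2/2$. We obtain

$$
\|(f-g)_+\|^2\le25\cdot516\,\lambda\,\mathbb E(f_I-g_J)^2 .
$$

Adding the same inequality for $(-f,-g)$ yields

$$
\|f-g\|^2\le25800\,\lambda\,\mathbb E(f_I-g_J)^2\qquad\text{for all }f,g. \tag{A.5}
$$

Take $f=Kg$, so that the expectation equals $v_*$. By (A.1),

$$
v_{\rm QM}\le(1+25800\lambda)\,v_*\le26000\sqrt\Lambda\;v_* .\qquad∎
$$
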